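# Universal Knowledge-Seeking Agents Are Hooked on Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information gain is the standard remedy for the attraction of curious agents to noise. We prove that the remedy fails under a universal prior. Take any deterministic computable world, add an action that tosses a fair coin, and run the knowledge-seeking agent KL-KSA with Solomonoff's prior and discount factor $2^{-\beta}$. Almost surely, the first time it ignores the coin for $n$ consecutive steps is $B(\beta n\pm O(\log n))$, where $B$ is the busy beaver function. This holds for every universal Turing machine. The delay outgrows all computable functions for every computable measure of information that satisfies the data-processing inequality, and a similar delay occurs for every computable summable discount. KL-KSA also has no computable sample complexity in finite-state environments, even at a fixed accuracy. Finally, by giving up data processing, we obtain an undiscounted, parameter-free agent that keeps Solomonoff's prior, learns off-policy, and completes the same experiment in time $O(n^3)$.

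**Keywords:** Universal artificial intelligence; exploration; information gain; noisy TV; busy beaver.

## 1 Introduction

A scientist must tell what is unknown from what is merely random. An agent rewarded for surprise cannot do so, and will sit in front of a television showing static [BEP+19]. The accepted solution is to reward the information that observations carry about the environment [SHS95]. Static should then lose its appeal as soon as it is understood.

Orseau, Lattimore and Hutter [OLH13] built their model of an optimal scientist on this idea. Their agent, KL-KSA, replaces the entropy-seeking agents of [Ors11], which are attracted to coin tosses. They prove that it learns to predict off-policy and that it prefers informative policies to entirely uninformative ones. Their experiments with small hypothesis classes show that it ignores noise, as do later gridworld experiments [ALH17]. Their main interest, however, is the class of all computable environments with Solomonoff's prior. This prior has infinite entropy, so they must either discount, or alter the prior and settle for approximate optimality. They leave open which is better.

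We show that the first option does not resist noise at all. Besides the hypothesis that a coin is fair, a universal class contains *scripts*, which list the first $N$ outcomes in advance. Each script has weight about $2^{-N-K(N)}$, and there are $2^N$ of them. Together they predict exactly what the fair coin predicts, so the tosses never count against them collectively. The $t$th toss therefore pays on the order of
$$\alpha(t):=\sum_{N\ge t}2^{-K(N)}$$
bits or more, and $\alpha$ tends to zero more slowly than any computable rate. Deterministic experiments cannot compete, because the total probability that the agent assigns to their wrong outcomes is finite.

This comparison alone does not determine the behaviour of an agent that plans. Scripts can be attached to any situation, so the agent may perform an experiment for the sake of the noise that follows it. We control this effect and obtain four results.

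- Under any universal prior, every computable information measure satisfying data processing suffers an incomputably long delay (Theorems 5 and 6).
- For Solomonoff's prior and each of the four distances in [OLH13], the delay is a busy beaver number, whose argument we determine up to a logarithmic term (Theorem 7). Without noise the delay is at most exponential.
- Experiments of a fixed length are also affected (Theorem 11), so off-policy learning has no computable sample complexity (Corollary 16).
- A quadratic reward removes the delay without changing the prior, and makes discounting unnecessary (Theorems 12 and 14).

The theorems of [OLH13] remain correct. In particular, their preference for informative policies still holds, but under a universal prior tossing the coin is informative.

Several other weaknesses of curious and universal agents are known. Lu et al. [LVD+21] observe that an information seeker can be distracted by an environment that really contains much irrelevant information. Our environments can be as simple as one coin and one constant. Viteri et al. [VGB26] show that the maximisers of several intrinsic rewards can collect dominated evidence, although in their noisy-display example discounted information gain makes the right choice. Leike and Hutter [LH15] make AIXI misbehave by choosing the universal machine adversarially, whereas our results hold for every machine. We borrow two standard ideas: mixtures of deterministic programs reproduce stochastic hypotheses [Hut05, WSH13], and the tail of the universal prior is tied to busy beaver numbers [Cha87, And16]. De Blanc [dB07] used busy beaver growth to show that unbounded expected utilities diverge. All our rewards are bounded.

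After fixing notation (Section 2), we prove the general impossibility results (Section 3) and the exact rate (Section 4). We then repair the agent (Section 5), give examples (Section 6) and conclude (Section 7).

## 2 Notation

**Histories and environments.** The action set $\mathcal A$ and observation set $\mathcal O$ are finite, with at least two elements each. Let $\mathcal H:=\mathcal A\times\mathcal O$, and write $h_{<t}=a_1o_1\dots a_{t-1}o_{t-1}$. An environment $\nu$ specifies a distribution $\nu(\cdot|ha)$ on $\mathcal O$ for all $h\in\mathcal H^*$ and $a\in\mathcal A$. It is computable if these probabilities are uniformly computable reals. Its likelihood is $\nu(h):=\prod_t\nu(o_t|h_{<t}a_t)$. A policy $\pi$ and an environment $\nu$ induce a measure $P^\pi_\nu$ with expectation $\mathbb E^\pi_\nu$. We drop $\pi$ when it is the agent under discussion.

**Bayesian mixture.** Let $\mathcal M$ be a countable class with positive weights $w_\nu$, normalised to sum to one. Put
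$$\xi(h):=\sum_\nu w_\nu\nu(h),\qquad w_\nu(h):=\frac{w_\nu\nu(h)}{\xi(h)},\qquad \xi(o|ha):=\sum_\nu w_\nu(h)\nu(o|ha).$$
The true environment is $\mu\in\mathcal M$. Note that $P_\mu\le P_\xi/w_\mu$.

**Complexity and priors.** Fix any universal prefix machine $U$, with prefix complexity $K$ [LV08]. For computable $\nu$, $K(\nu)$ is the least complexity of an algorithm for $\nu$. We write $\ell(p)$ for the length of a program $p$.

The prior is *universal* if $\mathcal M$ contains every computable environment $\nu$, with $w_\nu\ge c\,2^{-K(\nu)}$. It is a *Solomonoff prior* if, in addition, some partial map $p\mapsto\nu_p$ on the halting programs of $U$ satisfies
$$w_\nu\le C\sum_{p:\nu_p=\nu}2^{-\ell(p)}\qquad\text{for all }\nu\in\mathcal M .$$
This covers $w_\nu\propto2^{-K(\nu)}$ and the prior that sums over all programs. It also covers the class of lower semicomputable semimeasures, once these are extended to measures in any way.

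The busy beaver function is $B(x):=\max\{N:K(N)\le x\}$. It eventually exceeds every computable function. An *order* is a computable, nondecreasing, unbounded function on the positive integers. The properties of $\alpha$ that we need are in Lemma 17 in the appendix, and we set $\alpha(\infty):=0$.

**Noise and silence.** An action $a$ is *$\eta$-noisy* at $h$ if $\max_o\mu(o|ha)\le1-\eta$. The environment $\mu$ is *noisy* if, for some $\eta>0$, every history has an $\eta$-noisy action. Step $t$ is *silent* if $\mu(o_t|h_{<t}a_t)=1$. An action $b$ is *silent* if $\mu(\cdot|hb)$ is a point mass for all $h$. Define
$$T_n:=\text{the first time at which the last $n$ steps were all silent}.$$
Given a silent action $b$, let $W_n\ge T_n$ be the first time at which the last $n$ actions were all $b$. Either time may be infinite. The main example is a deterministic computable world with one extra action that tosses a coin.

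**Discounting.** Discounts $\gamma_t\ge0$ satisfy $0<\Gamma_t:=\sum_{s\ge t}\gamma_s<\infty$. Unless stated otherwise, $\gamma_t=\gamma^t$ with $0<\gamma<1$, and $\beta:=\log(1/\gamma)$.

**Conventions.** We write $\log$ for the binary logarithm and $\|\cdot\|$ for the $\ell_1$ norm. Positive constants $c,C$ may change from line to line. They may depend on the machine, alphabets, prior, reward, discount and $\mu$, but not on $t,n,k$ or the sample path.

## 3 Noise as Information

**Measures of information.** We allow any reward with the following three properties.

**Definition 1.** *An information measure assigns a number $I(X;O)\ge0$ to each joint law of a countably valued $X$ and an $\mathcal O$-valued $O$, such that:*

1. *$I(X';O)\le I(X;O)$ whenever $X'-X-O$ is a Markov chain (data processing);*
2. *$I(X;O)=0$ exactly when $X$ and $O$ are independent;*
3. *for each fixed finite range of $X$, $I$ is a computable function of the joint law.*

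The *classical* measures are $I(X;O)=\sum_xP(x)D(P_{O|x},P_O)$, where $D$ is one of the four distances of [OLH13]: KL, Absolute $\|P-Q\|$, Square $\sum_o(P(o)-Q(o))^2$, or Hellinger $\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$. They satisfy data processing because $D$ is convex in its first argument. KL gives Shannon information, and Square gives a form of ensemble disagreement [PGG19]. All four satisfy $D(P,Q)\ge c\|P-Q\|^2$, and the last three satisfy $D(P,Q)\le\|P-Q\|$.

**Definition 2.** *The reward $r(h,a)$ is $I(\nu;o)$, where $\nu$ is drawn from $w(h)$ and $o$ from $\nu(\cdot|ha)$. The value is*
$$V(h_{<t}):=\sup_\pi\mathbb E^\pi_\xi\Big[\sum_{s\ge t}\gamma_s\,r(h_{<s},a_s)\,\Big|\,h_{<t}\Big].$$
*A knowledge-seeking agent is a deterministic policy that attains this value at every history.*

For the classical measures this is Definition 1 of [OLH13], and for KL the agent is KL-KSA.

Along a path, put $r_t:=r(h_{<t},a_t)$ and $p_t:=1-\xi(o_t|h_{<t}a_t)$. Lemma 18 in the appendix provides a constant $R$ and, for rational $\varepsilon>0$, computable numbers $C_\varepsilon$ such that
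$$r_t\le R,\qquad r_t\le\varepsilon+C_\varepsilon p_t.\tag{1}$$
It also provides computable rationals $\psi_k>0$ such that $I(X;O)\ge\psi_k$ whenever $X$ is three-valued and $\|P_{XO}-P_XP_O\|\ge1/k$.

For geometric discounting let $v_t:=\gamma^{-t}V(h_{<t})\le R/(1-\gamma)$. Separating the realised observation from the others in the Bellman equation gives
$$\max_ar(h_{<t},a)\ \le\ v_t\ \le\ r_t+Cp_t+\gamma v_{t+1}.\tag{2}$$

**The value of noise.** For a set $S$ of histories, the *rank* $m(h)$ of $h\in S$ is the number of prefixes of $h$, including $h$, that lie in $S$. The next lemma shows that the reward for noise is bounded below in terms of how often a situation has occurred, however late it occurs.

**Lemma 3 (Scripts).** *Let the prior be universal, $\mu$ computable and $S$ decidable. Suppose that for each $j\ge1$ there are $h\in S$ of rank $j$ and an action $a$ such that $\mu(\cdot|ha)$ is not a point mass. Then there is $c>0$, depending on $S$, such that whenever $h\in S$ and $a$ is $\eta$-noisy at $h$:*

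1. *$r(h,a)\ge\psi_k$ if $c\,\eta\,w_\mu(h)\,\alpha(m(h))\ge1/k$;*
2. *$r(h,a)\ge c\,\eta^2w_\mu(h)\,\alpha(m(h))$ if the measure is classical.*

*Proof.* Divide $[0,1]$ into consecutive intervals $J_o$ of lengths $\mu(o|ha)$, and define computable environments
$$\mu^0(o|ha):=2\,|J_o\cap[0,\tfrac12]|,\qquad\mu^1(o|ha):=2\,|J_o\cap[\tfrac12,1]|.$$
Their average is $\mu$. At most one symbol has positive probability under both, and the smaller of its two probabilities is at most its $\mu$-probability. Hence $\|\mu^0(\cdot|ha)-\mu^1(\cdot|ha)\|\ge2\eta$ when $a$ is $\eta$-noisy at $h$.

For $x\in\{0,1\}^N$, let $\nu_x$ behave as $\mu^{x_j}$ at histories in $S$ of rank $j\le N$, and as $\mu$ elsewhere. The assumption on $S$ makes these environments distinct. Since $K(\nu_x)\le N+K(N)+O(1)$, we have $w_{\nu_x}\ge c_0w_\mu2^{-N-K(N)}$ for some $c_0>0$.

Let $h\in S$ have rank $m\le N$. Each bit $x_j$ with $j<m$ affects only one factor of the product $\nu_x(h)$, different bits affect different factors, and the remaining bits affect none. Therefore
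$$\sum_{x\in\{0,1\}^N:\ x_m=i}2^{-N}\nu_x(h)=\tfrac12\mu(h),\qquad i\in\{0,1\}.\tag{3}$$
Define a random function $X\in\{0,1,*\}$ of $\nu$ as follows. If $\nu=\nu_x$ with $x$ of length $N\ge m$, let $X:=x_m$ with probability $c_0w_\mu2^{-N-K(N)}/w_{\nu_x}$. In all other cases let $X:=*$. By (3), under the posterior at $h$,
$$P(X=0)=P(X=1)=\theta:=\tfrac12c_0\,w_\mu(h)\,\alpha(m).$$
Given $X=i$, the next observation has law $\mu^i(\cdot|ha)$. The distances from these two laws to $\xi(\cdot|ha)$ sum to at least $2\eta$. So $\|P_{XO}-P_XP_O\|\ge2\eta\theta$, and $I(X;O)\ge c\,\eta^2\theta$ for a classical measure. Finally, $r(h,a)\ge I(X;O)$ by data processing. ∎

For $S=\mathcal H^*$ the rank of $h_{<t}$ is $t$.

**The value of silence.** Silence need not be decidable, so we use a decidable substitute. Call step $t$ *quiet* if a fixed algorithm approximating $\mu(o_t|h_{<t}a_t)$ to within $2^{-t-1}$ returns at least $1-2^{-t-1}$. Silent steps are quiet, and quiet steps have $\mu(o_t|h_{<t}a_t)\ge1-2^{-t}$. Define
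$$\omega:=\inf_tw_\mu(h_{<t}),\qquad Z:=\sum_{t\text{ quiet}}p_t .$$

**Lemma 4.** *For any policy and $\delta>0$, $P_\mu(\omega<\delta w_\mu)\le\delta$. For computable $\mu$, also $\mathbb E_\mu Z\le2+2\ln(1/w_\mu)$. In particular, $\omega>0$ and $Z<\infty$ almost surely.*

*Proof.* The first claim is the maximal inequality for the nonnegative $P_\mu$-supermartingale $1/w_\mu(h_{<t})$. Let $H_t:=\sum_o(\sqrt{\mu(o|h_{<t}a_t)}-\sqrt{\xi(o|h_{<t}a_t)})^2$. The Euclidean triangle inequality on the coordinates $o\ne o_t$ gives $p_t\le2\cdot2^{-t}+2H_t$ at quiet steps. Now use the standard bound $\mathbb E_\mu\sum_tH_t\le\ln(1/w_\mu)$, which follows from the chain rule for KL and dominance [Hut05]. ∎

**No measure of information escapes.** We can now compare noise with silence.

**Theorem 5.** *Let the prior be universal and $\mu$ computable and noisy. For every information measure, every $\gamma\in(0,1)$ and every knowledge-seeking agent, $P_\mu$-almost surely $T_n$ eventually exceeds every computable function of $n$.*

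*Proof.* Fix a path with $\omega>0$ and $Z<\infty$, and an integer $k\ge Z$. Let $c_1$ be $\eta$ times the constant of Lemma 3 for $S=\mathcal H^*$. Suppose $c_1\omega\,\alpha(T_n)\ge1/k$. Summing over the $n$ silent steps that end at $T_n$,
$$(1-\gamma)n\psi_k\overset{(a)}\le(1-\gamma)\sum_tv_t\overset{(b)}\le\sum_t(r_t+Cp_t)+C\overset{(c)}\le n\varepsilon+(C_\varepsilon+C)k+C,$$
where (a) is Lemma 3 and the left side of (2), (b) sums the right side of (2), and (c) uses (1) and $Z\le k$.

Take $\varepsilon=c'\psi_k$ for a fixed positive rational $c'\le(1-\gamma)/2$. Then $n\le G(k)$ for a computable, strictly increasing $G$. So for all large $k$,
$$n>G(k)\quad\Longrightarrow\quad\alpha(T_n)<\frac1{c_1\omega k}.\tag{4}$$
Let $k(n)$ be the largest $k$ with $G(k)<n$, or $1$ if there is none. This is an order, and $k(n)\alpha(T_n)$ is bounded by (4). For any computable strictly increasing $f$, Lemma 17(i,ii) gives $k(n)\alpha(f(n))\to\infty$. Hence $T_n>f(n)$ for large $n$. ∎

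**No discount escapes.** Let $(\gamma_t)$ be any discount for which $\Gamma_t$ is computable. Choose a computable strictly increasing $e$ with $\Gamma_{e(t)}\le\Gamma_t/(2t)$, and define an environment $\mu_e$ as follows. It starts idle. When it is idle at time $t$, one designated action starts an experiment and all other actions toss a fair coin. The experiment occupies steps $t,\dots,e(t)-1$, after which the environment is idle again. Observations during experiments come from any fixed deterministic computable world.

**Theorem 6.** *For every universal prior, information measure and discount as above, almost surely in $\mu_e$ the time at which a knowledge-seeking agent starts its $n$th experiment eventually exceeds every computable function of $n$.*

*Proof.* Let $\mu=\mu_e$. Fix a path with $\omega>0$ and $Z<\infty$, and let $k\ge\max(Z,1/\omega)$. From an idle history $h_{<t}$, consider tossing the coin for ever. Under $\xi$ the posterior $w_\mu(h_{<s})$ is a martingale in $[0,1]$, so at each $s\ge t$ it is at least $\omega/2$ with probability at least $\omega/2$. Also $\alpha(e(t))\ge c\,\alpha(t)$ by Lemma 17(ii). Lemma 3 therefore gives $c_1>0$ such that
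$$c_1\omega\,\alpha(t)\ge1/k\quad\Longrightarrow\quad V(h_{<t})\ge\tfrac\omega2\,\psi_k(\Gamma_t-\Gamma_{e(t)})\ge\frac{\psi_k\Gamma_t}{4k}.$$
Suppose the agent starts an experiment at such a time $t$, and let $Z_t:=\sum_{s=t}^{e(t)-1}p_s$. By (1) and the Bellman equation,
$$V(h_{<s})\le\gamma_s(\varepsilon+C_\varepsilon p_s)+R\,\Gamma_{s+1}p_s+V(h_{<s+1}).$$
Summing over the experiment gives $V(h_{<t})\le\Gamma_t\big(\varepsilon+(C_\varepsilon+R)Z_t+R/t\big)$.

With $\varepsilon:=\psi_k/(12k)$, it follows that $t\le R/\varepsilon$ or $Z_t\ge\varepsilon/(C_\varepsilon+R)$. Experiments are disjoint and silent, so the $Z_t$ sum to at most $k$. The number of such experiments is thus at most a computable $G(k)$. This is (4) for the starting times, and the proof ends as before. ∎

## 4 The Exact Rate

In this section the measure is classical and the discount is geometric.

**Theorem 7 (Busy beaver law).** *Let $\mu$ be computable and noisy. There is a constant $C$ such that, $P_\mu$-almost surely, the following hold for all large $n$.*

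1. *If the prior is universal, then $T_n>B(\beta n-C\log n)$.*
2. *If it is a Solomonoff prior and $\mu$ has a silent action, then $T_n\le W_n\le B(\beta n+C\log n)$.*

**Lower bound.** Let $\phi(p):=p\,(1+\ln(1/p))$. For KL, $r_t$ is at most the entropy of $\xi(\cdot|h_{<t}a_t)$, which is at most $C\phi(p_t)$. For the other distances, the triangle inequality through the point mass at $o_t$ gives $r_t\le4p_t$. So (2) becomes
$$v_t\le C\phi(p_t)+\gamma v_{t+1}.$$
We use this in two ways. Iterating it, with $\phi(p)\le2\sqrt p$, gives
$$v_s\le C\max_{s\le t<s+l}\sqrt{p_t}+\gamma^lv_{s+l}.\tag{5}$$
Summing it, with the tangent bound $\phi(p)\le1/l+p\ln l$, gives
$$\sum_{t=s}^{s+l-1}v_t\le C(1+Z\ln l)\qquad\text{if steps }s,\dots,s+l-1\text{ are quiet}.\tag{6}$$
For noisy $\mu$ and a universal prior, Lemma 3 with $S=\mathcal H^*$ gives
$$v_t\ge c\,\omega\,\alpha(t).\tag{7}$$

The proof applies Lemma 3 twice. First, (7) shows that long quiet runs are rare. Noise at the end of a long run is then itself a rare situation, and hence so valuable that the agent interrupts the run to observe it.

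*Proof of Theorem 7(1).* The *depth* of a history is the number of consecutive quiet steps at its end. Let $\tau_n\le T_n$ be the first time the depth equals $n$. We may assume that histories of every depth exist, since otherwise $T_n=\infty$ for large $n$.

Let $S$ contain a history $h$ of depth $j$ exactly when at most $2^{j^2}$ prefixes of $h$ have depth $j$. This set is decidable. It contains the first visit to each depth along any path, so every rank occurs and Lemma 3 applies.

Fix a path with $\omega>0$ and $Z<\infty$. Let $n$ be large, $d:=\lceil\log n\rceil$ and $l:=n-d$. Suppose for a contradiction that
$$\alpha(\tau_n)\ge n\gamma^l.\tag{8}$$
If steps $s,\dots,s+l-1\le\tau_n$ are quiet, then (7), (8) and (5) give
$$c\,\omega\,n\gamma^l\le v_s\le C\max_{s\le t<s+l}\sqrt{p_t}+C\gamma^l.$$
For large $n$, one of these steps must have $p_t\ge\gamma^{2l}$. Hence, up to time $\tau_n$, there are at most $Z\gamma^{-2l}\le2^{l^2}$ maximal quiet runs of length at least $l$.

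Each run visits each depth at most once. So every prefix of depth at least $l$ up to time $\tau_n$ lies in $S$. No depth up to that time exceeds $n$, so these prefixes have rank at most $f(n):=(n+1)2^{n^2}$.

For the $d$ times $t=\tau_n-d+1,\dots,\tau_n$, the history $h_{<t}$ has depth at least $l$. Therefore
$$c\,\omega\,d\,\alpha(n)\overset{(a)}\le c'\omega\,d\,\alpha(f(n))\overset{(b)}\le\sum_{t=\tau_n-d+1}^{\tau_n}v_t\overset{(c)}\le C(1+Z\ln d),$$
where (a) is Lemma 17(ii), (b) is Lemma 3 for $S$, and (c) is (6). This is impossible for large $n$, because $\sqrt d\,\alpha(n)\to\infty$ by Lemma 17(i).

So (8) fails, and Lemma 17(iii) gives $T_n\ge\tau_n>B(\beta l-\log n)$. ∎

**Upper bound.** We need two lemmas. The first says that an untried experiment keeps its value.

**Lemma 8 (Locks).** *Let the prior be universal and $\mu$ computable with a silent action $b$. Then $v_t\ge c\,\omega\,\gamma^nn^{-2}$ for all $t\le W_n$.*

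*Proof.* Let $\lambda_n$ agree with $\mu$, except that it shifts the observation cyclically whenever the last $n$ actions, including the current one, are all $b$. Then $w_{\lambda_n}\ge c\,n^{-2}w_\mu$.

From $h=h_{<t}$, play $b$ repeatedly. After fewer than $n$ steps, $\mu$ produces a history $h'$ at which one more $b$ would complete $b^n$ for the first time. We have $\lambda_n(h')=\mu(h')=\mu(h)$, so
$$w_{\lambda_n}(h')\ge c\,n^{-2}w_\mu(h'),\qquad\frac{\xi(h')}{\xi(h)}\,w_\mu(h')=w_\mu(h).\tag{9}$$
At $h'b$ the two environments predict different point masses. Hence $r(h',b)\ge c\,n^{-2}w_\mu(h')$. Multiply by $\gamma^n$ and by the $\xi$-probability of reaching $h'$. ∎

The second lemma shows that, apart from a small budget, $\alpha$ also bounds the value from above.

**Lemma 9.** *For a Solomonoff prior and each $k\ge1$, there are nonnegative functions $u_t,z_t$ of $h_{<t}$ such that*
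$$v_t\le C(u_t+z_t),\qquad\mathbb E_\xi\sum_tu_t^2\le Ck,$$
*and $(z_t)$ is a $P_\xi$-martingale with mean at most $C\alpha(k)$.*

*Proof.* Split each $w_\nu$ among the programs for $\nu$ in proportion to $2^{-\ell(p)}$. This gives a random program $p$ with probabilities at most $C2^{-\ell(p)}$. Let $Y:=p$ if $\ell(p)<k$, and $Y:=*$ otherwise. The martingale $z_t:=P(Y=*\mid h_{<t})$ has mean at most $C\alpha(k)$ by Lemma 17(iv).

Let $i_t\le\log|\mathcal O|$ be the Shannon information between $Y$ and $o_t$ at the history $h_{<t}$. Since $Y$ takes at most $2^k$ values, the chain rule gives $\mathbb E_\xi\sum_ti_t\le k$.

For KL, the chain rule also gives $r_t\le i_t+z_t\log|\mathcal O|$. For the other distances, long programs contribute at most $2z_t$, and short ones at most $\sqrt{2i_t}$ by the inequalities of Pinsker and Jensen. In all cases $r_t\le C(\sqrt{i_t}+z_t)$.

Set $u_t:=\mathbb E_\xi[\sum_{j\ge0}\gamma^j\sqrt{i_{t+j}}\mid h_{<t}]$. The agent attains the value and $z_t$ is a martingale, so $v_t\le C(u_t+z_t)$. By Cauchy–Schwarz, $\mathbb E_\xi\sum_tu_t^2\le k/(1-\gamma)^2$. ∎

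*Proof of Theorem 7(2).* Apply Lemma 9 with $k=\lceil\sqrt t\,\rceil$. By Cauchy–Schwarz and Lemma 17(i,ii),
$$\mathbb E_\mu\Big[\frac1t\sum_{s\le t}v_s\Big]\le C\big(\sqrt{k/t}+\alpha(k)\big)\le C\alpha(t).$$
Let $t_n$ be the least $t$ with $\alpha(t)<\gamma^nn^{-4}$. Then the series
$$\sum_n\frac{n^2}{\gamma^n}\cdot\frac1{t_n}\sum_{s\le t_n}v_s$$
has finite expectation and converges almost surely. By Lemma 8 its $n$th term is at least $c\,\omega$ whenever $W_n\ge t_n$. So eventually $W_n<t_n$, which means $\alpha(W_n)\ge\gamma^nn^{-4}$. Lemma 17(iii) completes the proof. ∎

**Deterministic case.** Without noise, the same agent with the same prior and discount needs only exponential time. Adding a coin thus replaces $2^x$ by $B(x)$.

**Proposition 10.** *If the prior is universal and $\mu$ is computable and deterministic, then $W_n\le2^{\beta n+O(\log n)}$ for each action $b$.*

*Proof.* Every step is silent. Lemma 8 and (6) give $c\,\omega\,l\gamma^nn^{-2}\le C(1+Z\ln l)$ for every finite $l\le W_n$. Hence $W_n=O(n^3\gamma^{-n})$. ∎

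**Experiments of fixed length.** Theorem 7 concerns ever longer experiments. The next result shows that repeating an experiment of one fixed length can also take incomputably long.

**Theorem 11.** *Take a Solomonoff prior and a computable noisy $\mu$. There is a constant $L$ with the following property. For every computable $f$ there are infinitely many $k$ such that, with $P_\mu$-probability at least $1/2$, both $\omega\ge w_\mu/8$ and at most $k^2$ of the first $f(k)$ steps end a stretch of $L$ silent steps.*

*Proof.* We may assume $f$ is strictly increasing. By Lemma 17(ii), infinitely many $k$ satisfy $\alpha(f(k))\ge\alpha(k)/2$. Apply Lemma 9 with such a $k$. By Lemma 4, Markov's inequality, the maximal inequality and $P_\mu\le P_\xi/w_\mu$, each of the events
$$\omega\ge w_\mu/8,\qquad Z\le C,\qquad\sup_tz_t\le C\alpha(k),\qquad\sum_tu_t^2\le Ck$$
has probability at least $7/8$. Suppose all four hold.

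If steps $s,\dots,s+L-1\le f(k)$ are silent, then (7), (5) and Lemma 9 give
$$c\,\alpha(k)\le v_s\le C\max_{s\le t<s+L}\sqrt{p_t}+C\gamma^L\big(u_{s+L}+\alpha(k)\big).$$
These constants do not depend on $f$, $k$ or $L$. Fix $L$ with $C\gamma^L\le c/2$. Then
$$u_{s+L}^2+\sum_{t=s}^{s+L-1}p_t\ge c'\alpha(k)^2.$$
Summing over $s$ shows that there are at most $C(k+L)/\alpha(k)^2$ such stretches. By Lemma 17(i), this is at most $k^2$ for large $k$. ∎

## 5 Choosing $r$ and $w$

By Theorem 5, a discounted agent that explores in computable time must give up either the universal prior or Definition 1.

**Changing the prior.** The prior $w_\nu\propto2^{-(1+\varepsilon)K(\nu)}$ of [OLH13] has finite entropy $\mathrm{Ent}(w)$. For KL this gives $\mathbb E_\xi\sum_tv_t\le\mathrm{Ent}(w)/(1-\gamma)$. Lemma 8 holds with $n^{-2-2\varepsilon}$ in place of $n^{-2}$, so almost surely $W_n\le2^{\beta n+O(\log n)}$, with or without noise. The parameter $\varepsilon$ was introduced to make undiscounted values finite. It turns out to decide the behaviour of the discounted agent as well.

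**Changing the reward.** To keep universality we use the quadratic, or Brier, gain
$$q(h,a):=\sum_o\xi(o|ha)\sum_\nu\big(w_\nu(hao)-w_\nu(h)\big)^2.$$
This is a classical score [DeG62, VGB26]. It also arises by using Square in equation (3) of [OLH13], which differs from using Square in their value function. It violates data processing, because splitting a hypothesis into many light pieces reduces its contribution. For that reason it pays almost nothing for scripts.

The posterior is a $P_\xi$-martingale in the unit ball of $\ell_2$, so its increments are orthogonal. Hence, for every policy, prior and starting history,
$$\mathbb E^\pi_\xi\Big[\sum_{s\ge t}q(h_{<s},a_s)\,\Big|\,h_{<t}\Big]\le1.\tag{10}$$
Let $Q^\pi_m(h)$ be the $\xi$-expected sum of $q$ over $m$ steps of $\pi$ from $h$. Let $\mathrm{KL}^\pi_m(h)$ be the KL divergence of $P^\pi_\mu(\cdot|h)$ from $P^\pi_\xi(\cdot|h)$ over these steps.

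By orthogonality, $Q^\pi_m(h)$ is the expected squared change of the posterior over the $m$ steps. The coordinate $\mu$ contributes $w_\mu(h)^2$ times the $\chi^2$ divergence of the same two measures. Since $\mathrm{KL}\le2\chi^2$,
$$Q^\pi_m(h)\ge\tfrac12w_\mu(h)^2\,\mathrm{KL}^\pi_m(h).\tag{11}$$
The off-policy error in Theorem 7 of [OLH13] is, up to a constant factor,
$$\Delta_\mu(h_{<t}):=\sup_\pi\mathbb E^\pi_\mu\Big[\sum_{s\ge t}\gamma^{s-t}\,\mathrm{KL}\big(\mu(\cdot|h_{<s}a_s),\xi(\cdot|h_{<s}a_s)\big)\Big|\,h_{<t}\Big].$$
By the chain rule, $\Delta_\mu(h)=\sup_\pi(1-\gamma)\sum_{m\ge1}\gamma^{m-1}\mathrm{KL}^\pi_m(h)$.

**Theorem 12.** *Replace $r$ by $q$ in Definition 2. For any prior and $\mu\in\mathcal M$, with $P_\mu$-probability at least $1-2\delta$,*
$$\sum_t\Delta_\mu(h_{<t})\le\frac2{(1-\gamma)\,\delta^2w_\mu^2}.$$
*If the prior is universal and $\mu$ is computable with a silent action, then almost surely $W_n=O(n^2\gamma^{-n})$.*

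*Proof.* By (10), $\mathbb E_\xi\sum_tv_t\le1/(1-\gamma)$. By (11), $v_t\ge\frac12w_\mu(h_{<t})^2\Delta_\mu(h_{<t})$. A change of measure gives
$$\mathbb E_\mu\sum_tw_\mu(h_{<t})\Delta_\mu(h_{<t})\le\frac2{(1-\gamma)w_\mu}.$$
Markov's inequality and Lemma 4 prove the first claim.

For the second, take $h$ and $h'$ as in Lemma 8. The observation after $h'b$ refutes $\mu$ with $\xi$-probability at least $w_{\lambda_n}(h')$, so $q(h',b)\ge w_{\lambda_n}(h')w_\mu(h')^2$. By (9),
$$\frac{\xi(h')}{\xi(h)}\,q(h',b)\ge c\,n^{-2}w_\mu(h)^3.\tag{12}$$
Thus $v_t\ge c\,\omega^3\gamma^nn^{-2}$ for $t\le W_n$, while $\sum_tv_t<\infty$ almost surely. ∎

**Removing the discount.** Because the total gain is bounded, the agent can maximise gain per unit time, in the spirit of the Gittins index [Git79].

**Definition 13.** *At history $h$, Rate-KSA chooses a length $m\ge1$ and a deterministic policy $\pi$ that maximise $Q^\pi_m(h)/m$. It follows this plan for $m$ steps and then chooses again.*

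The maximum exists, since there are finitely many plans of each length and $Q^\pi_m/m\le1/m$.

**Theorem 14.** *For any countable class, any prior and any $\mu\in\mathcal M$, Rate-KSA almost surely has $\Delta_\mu(h_{<t})\to0$ for every $\gamma\in(0,1)$. If the prior is universal and $\mu$ is computable with a silent action, then almost surely $W_n=O(n^3)$.*

*Proof.* Let the $j$th plan have length $m_j$ and expected gain $Q_j$. By (10), $\mathbb E_\xi\sum_jQ_j\le1$.

Fix $m$ and $\varepsilon>0$. Let $A_j$ be the event that $\max_\pi Q^\pi_m(h)\ge\varepsilon$ at some history $h$ where the $j$th plan acts. Consider a rival plan of length $m_j+m$ that follows the $j$th plan until the first such history and then runs a best $m$-step plan. Its gain is at least $\varepsilon$ times the conditional $\xi$-probability of $A_j$. By optimality, its gain is also at most $(m_j+m)Q_j/m_j\le(1+m)Q_j$.

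So $\sum_jP_\xi(A_j)<\infty$. By Borel–Cantelli, dominance and (11), $\max_\pi\mathrm{KL}^\pi_m(h_{<t})\to0$ for every $m$, $P_\mu$-almost surely. Since $\mathrm{KL}^\pi_m(h_{<t})\le\log(1/\omega)$, dominated convergence gives $\Delta_\mu(h_{<t})\to0$.

For the second claim, (12) shows that every plan chosen before $b^n$ is completed has $Q_j/m_j\ge c\,\omega^3n^{-3}$. These plans cover the first $W_n$ steps, so $c\,\omega^3n^{-3}W_n\le\sum_jQ_j<\infty$. ∎

Cohen et al. [CCH19] obtained almost-sure off-policy convergence for a randomised agent with a finite-entropy prior. Rate-KSA is deterministic and needs no condition on the prior. Table 1 compares the options.

**Table 1.** Almost-sure growth of $W_n$.

| Reward | Prior | Discount | Deterministic $\mu$ | Noisy $\mu$ |
|---|---|---|---|---|
| Classical | Solomonoff | $\gamma^t$ | $\le2^{\beta n+O(\log n)}$ | $B(\beta n\pm O(\log n))$ |
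| KL | $2^{-(1+\varepsilon)K}$ | $\gamma^t$ | $\le2^{\beta n+O(\log n)}$ | $\le2^{\beta n+O(\log n)}$ |
| Quadratic | universal | $\gamma^t$ | $\le2^{\beta n+O(\log n)}$ | $\le2^{\beta n+O(\log n)}$ |
| Quadratic | universal | none | $O(n^3)$ | $O(n^3)$ |

## 6 Examples

Let $\mathcal A=\{\mathsf{coin},b\}$ and $\mathcal O=\{0,1\}$. In the one-state environment $\mu$, the action $\mathsf{coin}$ returns a fair bit and $b$ returns $0$.

**A discovery that is never made.** The delay can become a permanent failure, even in an environment without traps.

**Corollary 15.** *Fix a universal prior, an information measure, a geometric discount, a knowledge-seeking agent and $\delta>0$. There is a computable environment $\rho$ in which $\mu$ can be refuted from every history, and the uniformly random policy refutes it almost surely. Yet with probability at least $1-\delta$, the agent's posterior odds of $\rho$ against $\mu$ never change.*

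*Proof.* By Theorem 5, choose $n_0$ such that, with $P_\mu$-probability at least $1-\delta$, $T_n>2^{2^n}$ for all $n\ge n_0$. Let $\rho$ agree with $\mu$, except that it returns $1$ at time $t$ if the last $n$ actions are $b$ for some $n\ge n_0$ with $t\le2^{2^n}$.

On the event above, this exception is never triggered. The likelihoods of $\rho$ and $\mu$ then agree at all times, and the event has the same probability under both. On the other hand, playing $b$ long enough always triggers the exception. The random policy fails to play $b^n$ by time $2^{2^n}$ with probability at most $(1-2^{-n})^{\lfloor2^{2^n}/n\rfloor}$, which tends to $0$. ∎

The agents of Section 5 make this discovery almost surely. By Proposition 10, so does KL-KSA when the coin is replaced by a constant.

**No computable sample complexity.** Take KL-KSA with a Solomonoff prior, and $L$ from Theorem 11. Call a step a *trial* if the last $L$ actions are all $b$. Let $\rho_i$ agree with $\mu$, except that every trial after the first $i$ returns $1$. This environment has at most $L(i+1)$ states.

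**Corollary 16.** *There is $\varepsilon>0$ such that for every computable $F$ there are $i\le j$ with*
$$P_{\rho_i}\Big(\#\{t:\Delta_{\rho_i}(h_{<t})\ge\varepsilon\}>F(j)\Big)\ge1/j .$$

*Proof.* Call a history $h$ *$i$-bad* if it contains exactly $i$ trials and $w_\mu(h)\ge w_\mu/8$. From such a history, playing $b$ produces the next trial within $L$ steps. There $\rho_i$ returns $1$, while $\xi$ assigns probability at least $w_\mu/8$ to $0$. So $\Delta_{\rho_i}(h)\ge\varepsilon:=\gamma^Lw_\mu/8$.

Put $j:=2k^2+2$ and apply Theorem 11 with a computable $f(k)>jF(j)$. On the event given there, each of the first $f(k)$ histories is $i$-bad for some $i\le k^2$. By the pigeonhole principle, for some fixed $i\le k^2$ the path has more than $F(j)$ $i$-bad prefixes with $P_\mu$-probability at least $1/j$. Every $i$-bad history satisfies $\rho_i(h)=\mu(h)$, so the probability is the same under $\rho_i$. ∎

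For the discounted quadratic agent, Theorem 12 bounds the same count by a polynomial in $j$, except with probability less than $1/j$.

**Exploration in reinforcement learning.** BayesExp [Lat13, ALH17] explores whenever the optimal information value exceeds a threshold $\varepsilon_t$. Suppose the prior is universal, the discount is geometric, and the thresholds are computable and decrease to zero. Then $\varepsilon_t=o(\alpha(t))$ by Lemma 17(i). The bound (7) holds whichever policy generates the history. So in every noisy computable environment, BayesExp almost surely exploits only finitely often.

## 7 Conclusion

Information gain does not solve the noisy-TV problem for a universal agent. A universal prior never dismisses, at any computable rate, the possibility that noise is scripted. Every computable information measure satisfying data processing pays for reading the script. For KL-KSA, one fair coin turns an exponential exploration time into a busy beaver time, for every choice of universal machine.

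This decides against discounted KL-KSA with Solomonoff's prior, one of the two options left open in [OLH13]. It does not force us to accept the other. Rate-KSA keeps the universal prior, needs no discount or tolerance, and learns off-policy almost surely. Its cost is that its reward depends on how beliefs are divided into hypotheses.

Our lower bounds are asymptotic, and they rely on the very heavy tail of universal priors. It remains open how strong the effect is for practical model classes that are large enough to memorise their data.

## A Technical Results

The first lemma collects elementary facts about the tail $\alpha$; compare [And16].

**Lemma 17.**

(i) *For every order $g$, $g(m)\alpha(m)\to\infty$.*

(ii) *For every computable strictly increasing $f$ there is $c_f>0$ with $\alpha(f(m))\ge c_f\,\alpha(m)$ for all $m$. Moreover, $\alpha(f(m))\ge\alpha(m)/2$ for infinitely many $m$.*

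(iii) *If $\alpha(t)<2^{-x}$, then $t>B(x)$. If $\alpha(t)\ge2^{-k}$ for an integer $k\ge1$, then $t\le B(k+2\log k+O(1))$.*

(iv) *The sum of $2^{-\ell(p)}$ over halting programs of length at least $k$ is at most $C\alpha(k)$.*

*Proof.* (i) Let $N_j$ be the least $N$ with $g(N)\ge2^j$, so that $K(N_j)\le2\log j+O(1)$. If $2^{j-1}\le g(m)<2^j$, then $m<N_j$. Hence $g(m)\alpha(m)\ge c\,2^j/j^2$.

(ii) For the first claim, sum $2^{-K(f(N))}\ge c_f2^{-K(N)}$ over $N\ge m$. If the second failed for all $m\ge m_0$, the iterates $m_{i+1}:=f(m_i)$ would satisfy $\alpha(m_i)\le2^{-i}$. This contradicts $\alpha(m_i)\ge2^{-K(m_i)}\ge c/i^2$.

(iii) If $t\le B(x)$, then $\alpha(t)\ge2^{-K(B(x))}\ge2^{-x}$. For the second claim, suppose we are given $k$ and the $(k+2)$-bit integer $j:=\lfloor2^{k+1}\alpha(1)\rfloor$. Approximate the terms of $\alpha(1)$ from below until their sum exceeds $(j-1)2^{-k-1}$. Less than $2^{-k}$ is then missing. Output an integer $N$ larger than every index that has received mass. Then $\alpha(N)<2^{-k}$, so $t<N$, and $K(N)\le k+2\log k+O(1)$.

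(iv) The total weight of halting programs of length $N$ is a lower semicomputable semimeasure in $N$. By the coding theorem [LV08], it is at most $C2^{-K(N)}$. ∎

**Lemma 18.** *Every information measure is bounded by some constant $R$. From a rational $\varepsilon>0$ one can compute $C_\varepsilon$ such that $I(X;O)\le\varepsilon+C_\varepsilon P(O\ne o)$ for all joint laws and all $o$. From $k$ one can compute a rational $\psi_k>0$ such that $I(X;O)\ge\psi_k$ whenever $X$ is three-valued and $\|P_{XO}-P_XP_O\|\ge1/k$.*

*Proof.* A computable function on a finite-dimensional simplex has a computable modulus of uniform continuity and a computable minimum, uniformly in an algorithm for the function [Wei00].

By data processing, $I(X;O)\le I(O;O)$. The right side is a computable function of the law of $O$, so it is bounded by an integer $R$. It vanishes at point masses. We can therefore compute a rational $\delta>0$ such that $P(O\ne o)\le\delta$ implies $I(O;O)\le\varepsilon$. Take $C_\varepsilon:=R/\delta$.

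For three-valued $X$, the function
$$I(X;O)+\max\{0,\ 1/k-\|P_{XO}-P_XP_O\|\}$$
is computable uniformly in $k$. It is strictly positive on the compact simplex of joint laws, so its minimum is computable and positive. Let $\psi_k$ be a positive rational below this minimum. ∎
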